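# Robust Generalization at Every Width: Negative Curvature Determines the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability explains why adversarial training generalizes when a network is so wide that its robust loss is nearly convex. At a fixed width, however, the resulting excess-risk bound does not vanish with the sample size $n$. We remove the width requirement. For two-layer networks with smooth activation, robust empirical risk minimization with weight decay has excess risk $\tilde O(n^{-1/3})$, **uniformly over widths, input dimensions, initializations, data distributions and threat models**. The exponent is optimal, and the upper bound extends to deep networks. A distillation procedure achieves the same rate relative to the robust training loss of any trained network. This procedure also settles a general question. Up to logarithms, the dimension-free minimax rate of Lipschitz stochastic optimization on the unit ball is $n^{-1/2}+\min_k\{\bar\rho_k+k/n\}$, where $\bar\rho_k$ is the average of the $k$ largest negative curvatures of the loss.

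## 1 Introduction

Adversarial training [Madry et al., 2018] often reaches a small robust training loss while the robust test loss remains large [Rice et al., 2020]. Two obstacles make this gap hard to control independently of the size of the model. First, the robust loss is a maximum over perturbations, and even maxima of linear functions lack dimension-free uniform convergence [Feldman, 2016]. Second, the loss is non-convex, so its minimizers need not be stable.

Zhang, Wang and Arora [2024] overcome both obstacles for wide two-layer networks. With width $m$ and an $H$-smooth activation, the robust loss is $H/\sqrt m$-weakly convex, which lets the convex stability argument run for a limited time. Against networks within distance $R$ of the initialization, the resulting excess risk is of order

$$\frac R{\sqrt n}+\frac{HR^2}{\sqrt m}.$$

The second term does not decrease with more data. This leaves open whether dimension-free robust generalization survives once the non-convexity matters. They also leave open deeper networks and less smooth activations.

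Our starting point is a detail in the proof of their Lemma A.4. At an attacked input $\tilde x$, a weight change $\Delta$ can violate convexity only through $\Delta^\top\tilde x$. Thus a wide network has weak negative curvature, while a narrow network has negative curvature in few directions. These directions change with the example and the weights, possibly discontinuously. We show that this structure nevertheless suffices. Our contributions are the following.

1. Weight decay gives excess robust risk $\tilde O(n^{-1/3})$ at every width. For deep networks with bounded spectral norms, the width enters only logarithmically.
2. We convert any trained network into one of the same architecture whose robust test loss is at most the original robust training loss plus a vanishing term. The conversion tolerates inexact attacks. If the activation has an $\alpha$-Hölder derivative, the two-layer rate is $\tilde O(n^{-\alpha/(2+\alpha)})$.
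3. We prove that these exponents are optimal. More generally, we determine the minimax rate of non-smooth, non-convex stochastic optimization in terms of the spectrum of its negative curvature.

### 1.1 Related Work

**Stability Analysis.** Stability [Bousquet and Elisseeff, 2002, Hardt et al., 2016] yields dimension-free guarantees for convex problems without uniform convergence [Shalev-Shwartz et al., 2010]. Xing et al. [2021] and Xiao et al. [2024] apply it to adversarial training. Richards and Rabbat [2021], Richards and Kuzborskij [2021] and Zhang et al. [2024] allow negative curvature that is small relative to the inverse training time. We need no such condition. Our use of nested held-out blocks is inspired by Feldman and Vondrák [2019] and Bousquet et al. [2020].

**Robust Generalization Guarantee.** The Rademacher bounds of Yin et al. [2019] and Awasthi et al. [2020] concern norm-ball attacks and, for networks, depend on the model size. Magen and Shamir [2023] study size-independent bounds around an initialization without attacks. Montasser et al. [2019] show that robust learning may be impossible if the output must belong to the comparison class. Ensembles attain the optimal VC rates [Montasser, 2026, Hanneke and Shaeiri, 2026], which for networks grow with the number of parameters. Our learners return a single network in the comparison class.

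**Stochastic Optimization.** For general weakly convex losses, the standard dimension-free guarantees concern stationarity [Davis and Drusvyatskiy, 2019]. Vavasis [1992] exploits a fixed, small number of concave directions in quadratic programming. For convex losses in dimension $d$, Carmon et al. [2024] show that empirical risk minimizers need $\tilde O(d/\epsilon+1/\epsilon^2)$ samples. We borrow their idea that the gap above a lower model is nonnegative and therefore concentrates quickly. We combine it with sample compression [Littlestone and Warmuth, 1986], chaining with brackets [Ossiander, 1987] and offset symmetrization [Liang et al., 2015]. Our lower bounds adapt the hidden-vertex constructions of Feldman [2016] and Montasser et al. [2019].

## 2 Problem Setup

**Notation.** We regard all weights as one vector with Euclidean norm $\|\cdot\|$. Let $\mathcal W=\{W:\|W-W_0\|\le R\}$, where $W_0$ is independent of the data, and let $\Pi$ be the projection onto $\mathcal W$. The letters $c,C$ denote positive absolute constants, $t_+=\max\{t,0\}$, and $n\ge4$. We assume that losses are integrable and selections are measurable.

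Let $\psi(W,z)$ be a loss that is $G$-Lipschitz on $\mathcal W$. For an i.i.d. sample $S=(z_1,\dots,z_n)$, write

$$L(W)=\mathbb E_z\psi(W,z),\qquad \widehat L(W)=\frac1n\sum_i\psi(W,z_i),\qquad L^*=\min_{\mathcal W}L.$$

**Networks.** For $\|x\|\le1$, a network with $D$ hidden layers of width $m$ computes

$$q^1=W_{(1)}^\top x,\qquad q^{l+1}=m^{-1/2}W_{(l+1)}^\top\phi(q^l),\qquad f_W(x)=\langle a,\phi(q^D)\rangle .$$

The output weights are fixed, with $|a_s|=m^{-1/2}$. The activation satisfies $|\phi'|\le1$ and $|\phi'(s)-\phi'(t)|\le H|s-t|^\alpha$ for some $\alpha\in(0,1]$. We call it smooth if $\alpha=1$.

The two-layer case is $D=1$. There we assume nothing about $W_0$ and set $G=B=1$. For $D\ge2$, we assume that $\phi(0)=0$ and that every layer of every $W\in\mathcal W$ has spectral norm at most $B\sqrt m$, with $B\ge1$. We then set $G=DB^{D-1}$.

**Adversarial Attacks.** The threat model assigns to each $x$ an arbitrary nonempty compact subset $\mathcal B(x)$ of the unit ball. With $\ell(t)=\ln(1+e^{-t})$ and $y\in\{\pm1\}$, the robust loss is

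$$\psi(W,(x,y))=\max_{\tilde x\in\mathcal B(x)}\ell(yf_W(\tilde x)).$$

A $\beta$-optimal attack is a fixed map $(W,z)\mapsto\tilde x$ that attains this maximum up to $\beta$.

**Probes.** Suppose each pair $(W,z)$ comes with a vector $g(W,z)$ of norm at most $G$ and a list $\mathcal V(W,z)$ of at most $N$ vectors of norm at most one, called *probes*. For $U\in\mathcal W$ and $\Delta=U-W$, define

$$\operatorname{def}(W,U,z)=\psi(W,z)+\langle g(W,z),\Delta\rangle-\psi(U,z),\qquad \|\Delta\|_{W,z}=\max_{v\in\mathcal V(W,z)}|\langle v,\Delta\rangle|.$$

An empty maximum is zero. The *defect* $\operatorname{def}$ measures the failure of convexity. We use two conditions, each required for all $W,U\in\mathcal W$ and all $z$:

$$\operatorname{def}(W,U,z)\le\kappa\|\Delta\|\max\Big\{\|\Delta\|_{W,z},\ \frac{\|\Delta\|}{8\sqrt n}\Big\},\tag{A}$$

$$\operatorname{def}(W,U,z)\le\beta+\epsilon\max\Big\{1,\ \frac{k\|\Delta\|_{W,z}^2}{R^2}\Big\}.\tag{B}$$

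Both say that a large defect is detected by some probe. For networks, $g$ is the loss gradient at the attacked input, and the probes are the gradients of the hidden preactivations, divided by $G$. We write $\iota=\ln(2n(N+1))$.

**Weight Decay.** A *$\delta$-minimizer* is a point of $\mathcal W$ that minimizes $\widehat L(W)+\frac\lambda2\|W-W_0\|^2$ over $\mathcal W$ up to $\delta$. This is the adversarial regularized objective of Zhang et al. [2024], restricted to a ball.

**Adversarial Distillation.** Algorithm 1 runs one pass of adversarial training on fresh data. Along the way it takes *hints*, which are steps toward a trained network along a probe.

> **Algorithm 1** Adversarial Distillation
>
> **Input:** Weights $U\in\mathcal W$ trained on $S$, an independent sample $(z'_1,\dots,z'_n)$, and $k\ge1$.
>
> 1. Draw $j\in\{0,1,\dots\}$ with probability $2^{-j-1}$. If $j>\lceil\frac12\log_2n\rceil$, return $W_0$.
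> 2. Set $\sigma=R\sqrt{2^j/k}$, $\eta=R/(G\sqrt n)$ and $W=W_0$.
> 3. For $t=1,\dots,n$:
>    - While some $z_i\in S$ and $v\in\pm\mathcal V(W,z_i)$ satisfy $\langle v,U-W\rangle>\sigma$, set $W\leftarrow\Pi(W+\sigma v)$.
>    - Record $W_t=W$. With $g_t=g(W_t,z'_t)$, set $W\leftarrow\Pi(W_t-\eta g_t)$.
>    - Exit the loop if $\sum_{s\le t}\langle g_s,U-W_s\rangle\ge4GR\sqrt{n\ln n}$.
> 4. Return a uniformly random recorded iterate.

For $k\le n$, the algorithm makes $\tilde O(n^2)$ attack calls. We denote its output by $\widehat W$.

## 3 Main Result

Section 3.1 treats weight decay, Section 3.2 treats arbitrary trained networks, and Section 3.3 gives matching lower bounds.

### 3.1 Generalization Guarantees for Weight Decay

**Theorem 3.1.** Under (A), for every $\lambda>0$, every $\delta$-minimizer $U$ satisfies

$$\mathbb E[L(U)-\widehat L(U)]\le C\iota^4\left[\lambda R^2+\frac{GR}n\Big(\frac{\kappa+G/R}\lambda\Big)^2\right]+12G\sqrt{\frac\delta\lambda}.$$

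The regularizer need not dominate the negative curvature. The objective may have many distant minimizers, and replacing one example may move $U$ from one to another.

**Corollary 3.2.** Let the activation be smooth. Set $K=1+HR$ for two-layer networks and $K=1+R(HG^2+G)$ for deeper ones. With $\lambda=(G/R)(K^2/n)^{1/3}$, every exact minimizer satisfies

$$\mathbb E L(U)\le L^*+\tilde O\left(GR\Big(\frac{K^2}n\Big)^{1/3}\right).$$

For two-layer networks the hidden factor is $O(\ln^4n)$. For deeper networks it is $O(\ln^4(nmD))$.

### 3.2 Generalization Guarantees for Adversarial Distillation

Theorem 3.1 requires near-global optimization. The next result makes no assumption about how the weights were trained.

**Theorem 3.3.** Under (B), for any training algorithm with output $U\in\mathcal W$,

$$\mathbb EL(\widehat W)\le\mathbb E\widehat L(U)+\beta+C\iota^3\Big(\epsilon+\frac{GRk}n+\frac{GR}{\sqrt n}\Big).$$

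Only the training loss of $U$ appears, so $U$ itself may overfit. Note also that $k$ enters through $k/n$, whereas a direct compression argument gives $\sqrt{k/n}$.

**Corollary 3.4.** For two-layer networks and a $\beta$-optimal attack, suitable choices of $k$ and the probes give

$$\mathbb EL(\widehat W)\le\mathbb E\widehat L(U)+\beta+\tilde O\left(\frac R{\sqrt n}+R\Big(\frac{H^{2/\alpha}R^2}n\Big)^{\frac\alpha{2+\alpha}}\right).$$

If $\alpha=1$, the second term inside $\tilde O$ may be replaced by

$$\min\left\{\frac{HR^2}{\sqrt m},\ \sqrt{\frac{HR^3\sqrt m}n}\right\}.$$

In both bounds the hidden factor is $O(\ln^3n)$. For deep networks with smooth activation, the $\tilde O$ term may be taken to be that of Corollary 3.2.

### 3.3 Minimax Rates

Fix $\rho_1\ge\rho_2\ge\dots\ge0$ and let $\bar\rho_k=\frac1k\sum_{j\le k}\rho_j$. A $G$-Lipschitz loss has *curvature profile* $\rho$ if for every $(W,z)$ there are a vector $g$ with $\|g\|\le G$ and a positive semidefinite matrix $A$, with $j$-th largest eigenvalue at most $\rho_j$, such that

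$$\psi(U,z)\ge\psi(W,z)+\langle g,U-W\rangle-\tfrac12\langle U-W,A(U-W)\rangle\quad\text{for all }U\in\mathcal W.$$

The eigenvectors of $A$ may depend arbitrarily on $(W,z)$, and positive curvature is unrestricted. Define

$$\mathcal E_n(\rho)=\sup_\psi\ \inf_{\text{learners}}\ \sup_{\text{distributions}}\big(\mathbb EL(W)-L^*\big),$$

where $\psi$ ranges over such losses in all dimensions, and the learner maps $n$ examples to $W\in\mathcal W$.

**Theorem 3.5.** For every profile with $\rho_1R\le G$,

$$c\,r_n\le\mathcal E_n(\rho)\le C\ln^3(n)\,r_n,\qquad r_n=\frac{GR}{\sqrt n}+\min_{k\in\mathbb N}\Big\{R^2\bar\rho_k+\frac{GRk}n\Big\}.$$

Taking $k=1$ gives the familiar weakly convex bound. The full formula shows that dimension-free learning is possible **if and only if $\rho_j\to0$**. If $\sum_j\rho_j<\infty$, the rate is $\tilde\Theta(n^{-1/2})$, as for convex losses. If $\rho_j\asymp j^{-b}$ with $0<b<1$, it is $\tilde\Theta(n^{-b/(1+b)})$.

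Networks themselves realize these slower rates. Let $\phi(0)=0$ and $\phi'(s)=\min\{1,Hs_+^\alpha\}$. For $\alpha=1$ this is a smoothed ReLU.

**Theorem 3.6.** Fix $\alpha,H,R$ and this activation. Let $n$ be sufficiently large, and let $m\ge C(HR^\alpha n)^{2/(2+\alpha)}$ be divisible by 8. There are a two-layer initialization with balanced output signs and a threat model such that every learner with output in $\mathcal W$ has, on some distribution,

$$\mathbb EL(W)-L^*\ge cHR^{1+\alpha}m^{-\alpha/2}.$$

At the smallest permitted width this matches Corollary 3.4. For $\alpha=1$, it shows that weight decay attains the best width-independent rate, and that no learner can improve the term $HR^2/\sqrt m$ once $m\gtrsim(HRn)^{2/3}$. The minimax risk is therefore not monotone in the width. For fixed $H$ and $R$, and up to logarithms, it is at most $n^{-1/2}$ at constant width, equals $n^{-1/3}$ near $m=n^{2/3}$, and is again at most $n^{-1/2}$ for $m\ge n$.

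## 4 Proof Sketch

Both upper bounds use the perceptron inequality. If $\|v\|\le1$ and $\langle v,U-W\rangle\ge\sigma$, then

$$\|U-\Pi(W+\sigma v)\|^2\le\|U-W\|^2-\sigma^2.\tag{1}$$

Hence only a few hints can be taken, and each has a short description. Once no hint is available, the convexity inequality from $W$ to $U$ nearly holds on every training example.

### 4.1 Generalization Guarantees for Weight Decay

We approximate $U$ at a sequence of resolutions. Each approximation gives a lower bound on $\psi(U,\cdot)$ over the sample, and we take running maxima of these bounds. The increments are nonnegative, so their population means are controlled by their empirical means at a fast rate.

Hints alone cannot approach $U$ closely at an affordable cost. We therefore hold out a block of $b$ examples and also take gradient steps on the remaining data. These steps reveal nothing about the block. With about $k=((\kappa+G/R)/\lambda)^2$ hints, the iteration comes within $Rb/n$ of $U$. In other words, *$U$ is stable once $\tilde O(k)$ bits are supplied*. An increment of size $GRb/n$ with complexity $\tilde O(k)$, tested on $b$ examples, costs $\tilde O(GRk/n)$ for every $b$. We sum this cost over nested blocks.

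### 4.2 Generalization Guarantees for Adversarial Distillation

An arbitrary $U$ need not be close to any point that generalizes. We instead keep the linear term in each lower bound, and stochastic gradient steps make its population mean nearly nonnegative. Summation by parts then bounds a weighted average of the population losses at different resolutions by $\widehat L(U)$ plus a small error. Algorithm 1 samples its resolution with exactly these weights.

## 5 Conclusion

For smooth networks, dimension-free robust generalization needs neither large width nor early stopping. The minimax rate is governed by the spectrum of the negative curvature. Our guarantees are statistical: we do not show that gradient descent finds a small robust training loss at every width. The lower bounds concern learners with output in $\mathcal W$, and they use worst-case initializations and threat models. It remains open whether the logarithms can be removed, and whether weight decay alone attains Theorem 3.5 for every profile.

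# Supplementary Material

## A Technical Theorems and Lemmas

**Lemma A.1.** The robust loss of a network is $G$-Lipschitz. At the output $\tilde x$ of a $\beta$-optimal attack, take $g=\nabla_W\ell(yf_W(\tilde x))$ and the $mD$ probes $\nabla_Wq^l_s/G$. With $t=\|\Delta\|_{W,z}$,

$$\operatorname{def}(W,U,z)\le\beta+\|\Delta\|\big(HG^3t^\alpha+\mathbf 1_{D\ge2}\,G^2t\big).\tag{2}$$

For two-layer networks, also

$$\operatorname{def}(W,U,z)\le\beta+\frac H{\sqrt m}\sum_s|(\Delta^\top\tilde x)_s|^{1+\alpha}\le\beta+Hm^{-\alpha/2}\|\Delta\|^{1+\alpha}.\tag{3}$$

*Proof.* Let $\dot q^l$ be the derivative of $q^l$ at $W$ in the direction $\Delta$. We have $\|\dot q^1\|\le\|\Delta\|$. For deep networks, $\|\phi(q^l)\|\le B^l\sqrt m$, so $\|\dot q^{l+1}\|\le B^l\|\Delta\|+B\|\dot q^l\|$. Hence $\|\dot q^l\|\le lB^{l-1}\|\Delta\|\le G\|\Delta\|$. This proves the Lipschitz bound and the norm bounds on $g$ and the probes.

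With coordinatewise products, define

$$e^l=q^l(U)-q^l(W)-\dot q^l,\qquad \bar e^l=\phi(q^l(U))-\phi(q^l(W))-\phi'(q^l(W))\dot q^l.$$

Then $e^1=0$ and $|\bar e^l_s|\le|e^l_s|+H|\dot q^l_s|^{1+\alpha}$. Expanding the next layer gives

$$e^{l+1}=m^{-1/2}\big(U_{(l+1)}^\top\bar e^l+\Delta_{(l+1)}^\top(\phi'(q^l(W))\dot q^l)\big).$$

Since $\|\dot q^l\|_\infty\le Gt$, we obtain

$$\|\bar e^l\|\le\|e^l\|+HG^{1+\alpha}t^\alpha\|\Delta\|,\qquad\|e^{l+1}\|\le B\|\bar e^l\|+Gt\|\Delta\|.$$

Unrolling these recursions bounds $\|\bar e^D\|$ by the second term of (2). Convexity of $\ell$ and $|\ell'|\le1$ give

$$\psi(U,z)\ge\ell(yf_U(\tilde x))\ge\psi(W,z)-\beta+\langle g,\Delta\rangle-|\langle a,\bar e^D\rangle|.$$

This proves (2). For $D=1$, the coordinatewise bound on $\bar e^1$ and Hölder's inequality prove (3). ∎

We write $Ph=\mathbb E_zh(z)$ and let $\varsigma$ denote a vector of independent uniform signs. We use the convex infimum-convolution inequality of Maurey [1991]: for convex $\Phi:\mathbb R^b\to\mathbb R$,

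$$\mathbb E\exp\Big(\inf_y\big\{\Phi(y)+\tfrac1{16}\|\varsigma-y\|^2\big\}\Big)\cdot\mathbb Ee^{-\Phi(\varsigma)}\le1.$$

Take $\Phi(y)=\nu\sup_{h\in\mathcal H}\langle y,h\rangle$ for a bounded set $\mathcal H\subset\mathbb R^b$ and $\nu>0$. Jensen's inequality then yields

$$\mathbb E\exp\Big(\sup_h\{\nu\langle\varsigma,h\rangle-4\nu^2\|h\|^2\}\Big)\le\exp\Big(\nu\,\mathbb E\sup_h\langle\varsigma,h\rangle\Big).\tag{4}$$

**Lemma A.2.** Let $z_1,\dots,z_b$ be i.i.d. Consider a fixed family of at most $e^\Lambda$ descriptions. Each description $\pi$ specifies a set $T_\pi$ of at most $\Lambda$ indices and a class $\mathcal H_\pi$ of $[0,r]$-valued functions, which depends on the sample only through $(z_i)_{i\in T_\pi}$. Suppose $\mathbb E_\varsigma\sup_{h\in\mathcal H_\pi}\sum_i\varsigma_ih(\zeta_i)\le\mathfrak R$ for every sequence of at most $b$ points $\zeta_i$. Then for $0<\theta\le1$,

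$$\mathbb E\max_\pi\sup_{h\in\mathcal H_\pi}\Big[Ph-\frac{1+\theta}b\sum_ih(z_i)\Big]\le\frac{3\mathfrak R+37r\Lambda/\theta}b.$$

*Proof.* Fix $\pi$, condition on the examples in $T_\pi$, and let all sums range over the other indices. Put $X_\pi=\sup_h\sum_i[Ph-(1+\theta)h(z_i)]$. For independent copies $z_i'$,

$$h(z_i')-(1+\theta)h(z_i)=(1+\tfrac\theta2)\big(h(z_i')-h(z_i)\big)-\tfrac\theta2\big(h(z_i')+h(z_i)\big).$$

Set $\mu=\theta/(36r)$ and $\nu=\mu(2+\theta)\le3\mu$. Jensen's inequality, random swaps of $z_i$ and $z_i'$, and Cauchy–Schwarz give

$$\mathbb Ee^{\mu X_\pi}\le\mathbb E\exp\Big(\sup_h\sum_i[\nu\varsigma_ih(z_i)-\mu\theta h(z_i)]\Big).$$

Since $4\nu^2h^2\le\mu\theta h$, inequality (4) bounds this by $e^{3\mu\mathfrak R}$. Summing over descriptions gives $\mathbb E\max_\pi X_\pi\le3\mathfrak R+\Lambda/\mu$. Restoring the omitted indices adds at most $r\Lambda$. ∎

**Lemma A.3.** Let $\xi^*$ be uniform in a set $\mathcal C$ of size $M>4q$. Suppose each of $n$ examples is independently *informative* with probability $p$. An informative example carries a set $V\subseteq\mathcal C$ that contains $\xi^*$ and contains every other element independently with probability $1/(2q)$. Nothing else in the sample depends on $\xi^*$. Assume

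$$pn\le\frac{\ln(M/(4q))}{4\ln(2q)}.$$

Then any list of at most $q$ elements computed from the sample misses $\xi^*$ with probability at least $1/2$. A list that misses $\xi^*$ is disjoint from a fresh $V$ with probability at least $1/2$.

*Proof.* Let $n_0=\ln(M/(4q))/\ln(2q)$. By Markov's inequality, more than $n_0$ examples are informative with probability at most $1/4$. Condition on the informative positions, and suppose there are at most $n_0$. Compare with the law under which $\xi^*$ is also included with probability $1/(2q)$. Under that law the sample is independent of $\xi^*$, so the list contains it with probability at most $q/M$. The likelihood ratio is at most $(2q)^{n_0}=M/(4q)$, so the true probability is at most $1/4$. The last claim is a union bound. ∎

For every sufficiently large even $k$, fix a set $\mathcal C_k\subset\{\pm1\}^k$ of at least $e^{ck}$ vectors with zero coordinate sum and pairwise inner products at most $k/128$. Such a set exists by Hoeffding's inequality and a union bound, applied to random vectors of the form $(\varsigma,-\varsigma)$.

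## B Missing Proofs in Section 3.1

*Proof of Theorem 3.1.* Translate and rescale so that $W_0=0$ and $G=R=1$. Put $K=1+\kappa$ and $k=K^2/\lambda^2$. Comparing with $W=0$ shows that the expected gap is at most 2. We may therefore assume $\lambda\le1$, $k\le n$ and $8\delta\le\lambda$.

Add $g(W,z)$ to each probe list and close the lists under negation. For $\Delta=U-W$, let

$$\tau(W)=\max\Big\{\max_{i\le n}\|\Delta\|_{W,z_i},\ \frac{\|\Delta\|}{8\sqrt n}\Big\}.$$

Every iteration below starts at 0 and decreases $\|\Delta\|$, so $\|\Delta\|\le1$ throughout. Condition (A) and near-optimality of $U$ then give, respectively,

$$\psi(W,z_i)\le\psi(U,z_i)+K\tau(W)\quad(i\le n),\qquad\widehat L(U)\le\widehat L(W)+\lambda.\tag{5}$$

**Step 1: coarse approximations.** Let $J$ be the least positive integer with $2^J\lambda\ge1$, and set $W^J=0$. For $1\le j<J$, take hints of length $\sigma_j=2^j/\sqrt k$ while $\tau(W)>\sigma_j$, and call the result $W^j$. A suitable probe exists at each step because $\sigma_j>1/(8\sqrt n)$. By (1), there are at most $k4^{-j}$ hints. Each is specified by an example index and a position in its probe list.

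**Step 2: approximations with a held-out block.** Let $r_*=\max\{1/n,\sqrt{8\delta/\lambda}\}$, and let $J'$ be the largest integer with $2^{-J'}\ge r_*$. Draw an independent uniform permutation of $[n]$, with first entry $i^*$. For $-J'\le j\le0$, let $I_j$ be the set of its first $\lceil2^jn\rceil$ entries. For $j>0$, let $I_j=[n]$.

Fix $j\le0$ and put $r=|I_j|/n\in[2^j,2^{j+1}]$ and $\vartheta=\lambda/(8K)=1/(8\sqrt k)$. Starting at 0, repeat the following.

- If $\tau(W)>\vartheta\max\{\|\Delta\|,r\}$, take a hint whose length is the largest power of two not exceeding this threshold. A suitable probe exists because $k\le n$.
- Otherwise, if $\|\Delta\|>r$, set $W\leftarrow\Pi(W-\eta\, d(W))$, where
$$d(W)=\lambda W+\frac1n\sum_{i\notin I_j}g(W,z_i),\qquad\eta=\frac{\lambda r^2}{16}.$$
- Otherwise, stop and set $W^j=W$.

By (1), a hint multiplies $\|\Delta\|^2+r^2$ by at most $1-\vartheta^2/8$. At a gradient step we have $\tau(W)\le\vartheta\|\Delta\|$, so near-optimality and (A) imply

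$$\delta\ge\Big\langle\lambda W+\frac1n\sum_{i\le n}g(W,z_i),\Delta\Big\rangle+\Big(\frac\lambda2-\kappa\vartheta\Big)\|\Delta\|^2.$$

Each $g(W,z_i)$ is a probe. The terms with $i\in I_j$ therefore contribute at most $r\vartheta\|\Delta\|\le\vartheta\|\Delta\|^2$ in absolute value. Using $K\vartheta=\lambda/8$ and $\delta\le\lambda r^2/8$, we get

$$\langle d(W),\Delta\rangle\le\delta-\tfrac38\lambda\|\Delta\|^2\le-\tfrac14\lambda r^2.$$

As $\|d(W)\|\le2$, the step decreases $\|\Delta\|^2$ by at least $\lambda^2r^4/64$. Since $r\ge1/n$ and $\lambda^2\ge1/n$, the iteration stops after at most $64n^5$ gradient steps and $8\vartheta^{-2}\ln(2n^2)$ hints. At that point,

$$\|U-W^j\|\le r,\qquad K\tau(W^j)\le\lambda.\tag{6}$$

To reconstruct $W^j$ from the examples outside $I_j$, specify the number of gradient steps and, for each hint, its time, example index, probe position and length. There are at most $\exp(Ck\iota^2)$ such descriptions. The reconstruction reads at most $Ck\iota$ examples inside $I_j$ and does not use $U$.

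**Step 3: a monotone chain.** For $-J'\le j\le J$, define

$$b_j(z)=\psi(W^j,z)-2^{j_+}\lambda,\qquad M_j=\max_{j\le l\le J}b_l,$$

and for $j<J$ let $h_j=M_j-M_{j+1}\ge0$. By (5), (6) and, for $j=J$, the Lipschitz property,

$$M_j(z_i)\le\psi(U,z_i)\quad\text{for all }i,j.\tag{7}$$

We need three properties of the increments.

*Range.* We have $h_j\le(b_j-b_{j+1})_+$. This is at most 4 for $j\ge0$, and at most $\|W^j-W^{j+1}\|\le6\cdot2^j$ for $j<0$. Thus $h_j\le6|I_j|/n$ everywhere.

*Empirical mean.* Let $l=(j+1)_+$. The point $W^l$ does not depend on the permutation, and $M_{j+1}\ge b_l$. Hence (7) and (5) give

$$\mathbb Eh_j(z_{i^*})\le\mathbb E[\widehat L(U)-\widehat L(W^l)]+2^l\lambda\le3\cdot2^{j_+}\lambda.$$

Moreover, $h_j$ is determined by $S$, $U$ and the sets $I_j,I_{j+1},\dots$. Given these, $i^*$ is uniform in $I_j$. So $\mathbb Eh_j(z_{i^*})$ equals the expected average of $h_j$ over $I_j$.

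*Complexity.* Condition on the permutation and the examples outside $I_j$. The examples in $I_j$ remain i.i.d. Because the blocks are nested, the descriptions of $W^j,\dots,W^J$ determine $h_j$. For an arbitrary description, truncate the resulting function at $6|I_j|/n$. Lemma A.2 then applies to singleton classes, with $\mathfrak R=0$ and

$$\Lambda_j\le Ck4^{-j}\iota\quad(j\ge1),\qquad\Lambda_j\le Ck\iota^3\quad(j\le0).$$

**Step 4: summation.** Apply the lemma with $\theta=2^{-j_+}$. The three properties yield

$$\mathbb E[Ph_j-h_j(z_{i^*})]\le3\lambda+\frac{222\cdot2^{j_+}\Lambda_j}n\le3\lambda+\frac{Ck\iota^3}n.$$

The function $M_J$ does not depend on the data, so $\mathbb E[PM_J-M_J(z_{i^*})]=0$. There are $O(\iota)$ increments. Summing them and using (7),

$$\mathbb E\,PM_{-J'}\le\mathbb E\widehat L(U)+C\iota\lambda+\frac{Ck\iota^4}n.$$

Finally, (6) gives $L(U)\le L(W^{-J'})+4r_*\le PM_{-J'}+\lambda+4r_*$. Undoing the scaling completes the proof. ∎

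*Proof of Corollary 3.2.* Apply Lemma A.1 with exact attacks. It gives (A) with $N=mD$, where $\kappa=H$ for two-layer networks and $\kappa=HG^3+G^2$ otherwise. For a two-layer network with $m\ge64n$, inequality (3) gives (A) with no probes. In the two-layer case we may thus always take $N\le64n$. Now combine Theorem 3.1 with $\mathbb E\widehat L(U)\le L^*+\lambda R^2/2$. ∎

## C Missing Proofs in Section 3.2

*Proof of Theorem 3.3.* Normalize so that $W_0=0$ and $G=R=1$. Put $J=\lceil\frac12\log_2n\rceil$ and $\Gamma=4\sqrt{n\ln n}$. For the analysis, run the algorithm at every level $j=0,\dots,J$ on the same samples, and let $W^j$ be the output at level $j$.

**Step 1: one level.** Write $\Delta_t=U-W_t$. A gradient step increases $\|U-W\|^2$ by at most $2\eta\langle g_t,\Delta_t\rangle+\eta^2$. Before the exit time, the partial sums of $\langle g_t,\Delta_t\rangle$ are below $\Gamma$. By (1), the number of hints is therefore at most

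$$(2+2\eta\Gamma)\,k2^{-j}\le Ck2^{-j}\sqrt\iota.$$

If the exit condition is never met, the same potential argument gives $\sum_{t\le n}\langle g_t,\Delta_t\rangle\ge-\sqrt n$.

Let $\bar g(W)=\mathbb E_zg(W,z)$. Given $S$ and $U$, the terms $\langle g_t-\bar g(W_t),\Delta_t\rangle$ are martingale differences with conditional ranges of length at most 4. By the maximal Azuma–Hoeffding inequality, their partial sums all stay at most $\Gamma$ with probability at least $1-n^{-2}$.

On this event, the average of $\langle\bar g(W_t),\Delta_t\rangle$ over recorded iterates is nonnegative if the exit condition is met. Otherwise it is at least $-(\sqrt n+\Gamma)/n$. The average is always at least $-2$. Thus

$$\mathbb E\langle\bar g(W^j),U-W^j\rangle\ge-C\sqrt{\iota/n}.\tag{8}$$

**Step 2: a monotone chain.** Define $b_{J+1}(z)=\psi(0,z)-1-\beta$ and, for $j\le J$,

$$b_j(z)=\psi(W^j,z)+\langle g(W^j,z),U-W^j\rangle-\beta-2^j\epsilon.$$

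No hint is available at a recorded iterate, so (B) gives $b_j(z_i)\le\psi(U,z_i)$ for every $i$. The same holds for $b_{J+1}$ by the Lipschitz property. Put $M_j=\max_{j\le l\le J+1}b_l$ and $h_j=M_j-M_{j+1}=(b_j-M_{j+1})_+$. Then $0\le h_j\le(b_j-b_{J+1})_+\le4$.

Condition on the second sample. A point $W^l$ is determined by the index of the returned iterate and the time, example index and signed probe of each hint. The descriptions of $W^j,\dots,W^J$ therefore satisfy the size requirements of Lemma A.2 with

$$\Lambda_j\le C(k2^{-j}\iota^{3/2}+\iota^2).$$

For each description, take the class of functions $h_j$ obtained by letting $U$ range over $\mathcal W$. Each $b_l$ is affine in $U$ with coefficient of norm at most one. Its class therefore has expected Rademacher supremum at most $\sqrt n$. By contraction and the identity $\max\{s,t\}=(s+t+|s-t|)/2$, these bounds add under maxima. We may thus take $\mathfrak R=(J+1)\sqrt n$.

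Apply Lemma A.2 with $\theta_j=2^{-j-1}$, and use $1/(1+\theta_j)\ge1-\theta_j$:

$$\mathbb E\frac1n\sum_ih_j(z_i)\ge(1-\theta_j)\mathbb EPh_j-e_j,\qquad e_j=C\Big(\frac\iota{\sqrt n}+\frac{k\iota^{3/2}+2^j\iota^2}n\Big).$$

**Step 3: summation by parts.** On the sample, $M_0\le\psi(U,\cdot)$. Since $M_{J+1}$ does not depend on the data,

$$\begin{aligned}\mathbb E\widehat L(U)+\sum_{j=0}^Je_j&\ge PM_{J+1}+\sum_{j=0}^J(1-\theta_j)\,\mathbb E[PM_j-PM_{j+1}]\\&=\sum_{j=0}^J2^{-j-1}\mathbb EPM_j+2^{-J-1}PM_{J+1}.\end{aligned}$$

These weights are the probabilities used by the algorithm. By (8),

$$\mathbb EPM_j\ge\mathbb EL(W^j)-\beta-2^j\epsilon-C\sqrt{\iota/n},$$

and $PM_{J+1}=L(0)-1-\beta$. It follows that

$$\mathbb EL(\widehat W)\le\mathbb E\widehat L(U)+\beta+\frac{J+1}2\epsilon+C\sqrt{\iota/n}+2^{-J-1}+\sum_{j=0}^Je_j.$$

Using $\sqrt n\le2^J\le2\sqrt n$ and rescaling proves the theorem. ∎

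**Lemma C.1.** Suppose $\operatorname{def}(W,U,z)\le\beta+\frac12\langle\Delta,A\Delta\rangle$, where $A=A(W,z)$ is positive semidefinite with $j$-th largest eigenvalue at most $\rho_j$. For every integer $k\ge1$, condition (B) holds with $N\le k$ and $\epsilon=\frac52R^2\bar\rho_k$.

*Proof.* Take the top $k$ orthonormal eigenvectors as probes, or all of them if there are fewer. Then

$$\langle\Delta,A\Delta\rangle\le k\bar\rho_k\|\Delta\|_{W,z}^2+\rho_k\|\Delta\|^2\le\bar\rho_k\big(k\|\Delta\|_{W,z}^2+4R^2\big).\qquad∎$$

*Proof of Corollary 3.4.* For $t\ge0$ we have $t^\alpha\le(R/\sqrt k)^\alpha\max\{1,kt^2/R^2\}$. For two-layer networks, use (2) if $m\le k$, and use (3) with no probes otherwise. This gives (B) with $N\le k$ and $\epsilon=4HR^{1+\alpha}k^{-\alpha/2}$. Choose $k=\lceil(HR^\alpha n)^{2/(2+\alpha)}\rceil$.

If $\alpha=1$, then (3) is a quadratic bound whose matrix has rank at most $m$ and eigenvalues at most $2H/\sqrt m$. Apply Lemma C.1 with $k=1$ or $k=\lceil\sqrt{HRn\sqrt m}\rceil$.

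Whenever a chosen $k$ exceeds $n$, the claim follows from the trivial bound $\mathbb EL(\widehat W)\le\mathbb E\widehat L(U)+2GR$. Otherwise $\iota=O(\ln n)$.

For deep networks, (2) gives (B) with $\epsilon=2GRK/\sqrt k$. Choose $k=(Kn)^{2/3}$. ∎

## D Missing Proofs in Section 3.3

*Proof of Theorem 3.5.* For the upper bound, split the sample in half and let $U$ minimize the empirical loss on the first half. Then $\mathbb E\widehat L(U)\le L^*$. Apply Lemma C.1 and Theorem 3.3. The minimizing $k$ is at most $n+1$ because $\rho_1R\le G$, so $\iota=O(\ln n)$.

For the lower bound, normalize so that $W_0=0$ and $G=R=1$. The usual two-point argument for $\psi(W,z)=zW$ on $[-1,1]$, with $z\in\{\pm1\}$ of mean $\pm c/\sqrt n$, gives $\mathcal E_n\ge c/\sqrt n$.

Let $k\le n$ be the largest integer with $\bar\rho_k\ge k/n$, or zero if there is none. The minimum in $r_n$ is at most $2(k+1)/n$. It therefore suffices to prove $\mathcal E_n\ge ck/n$ when $k$ exceeds an absolute constant.

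Work in $\mathbb R^k$. Normalizing $\mathcal C_k$ or $\mathcal C_{k-1}$ gives a set $\mathcal C$ of at least $e^{ck}$ unit vectors with pairwise inner products at most $1/4$. Let $\gamma=c_1k/n$ for a small constant $c_1\le1/4$. Let $A_s$ be the diagonal matrix whose entries are the $s$-th cyclic shift of $(\gamma/\bar\rho_k)(\rho_1,\dots,\rho_k)$. For uniform $s$, we have $\mathbb EA_s=\gamma I$.

Every example carries an independent uniform $s$. With probability $p=4\gamma$ it also carries a set $V$ as in Lemma A.3, with $q=1$. Let $Q_V$ be the convex hull of $V$ and the centered ball of radius $0.8$. Define

$$\psi(W,z)=-\tfrac12\langle W,A_sW\rangle+\tfrac12\operatorname{dist}(W,Q_V),$$

omitting the second term for uninformative examples. This loss is 1-Lipschitz and has profile $\rho$. Also $L(\xi^*)=-\gamma/2$.

Given the learner's output $W$, list the $\xi\in\mathcal C$ with $\langle\xi,W\rangle>0.8\|W\|$. There is at most one, since two would have inner product greater than $0.28$. For small $c_1$, Lemma A.3 shows that the list misses $\xi^*$ with probability at least $1/2$. If a fresh $V$ is disjoint from the list, then $\operatorname{dist}(W,Q_V)\ge(\|W\|-0.8)_+$. So when the list misses $\xi^*$,

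$$L(W)\ge-\tfrac\gamma2\|W\|^2+\gamma(\|W\|-0.8)_+\ge-0.32\gamma.$$

The expected excess risk, averaged over $\xi^*$, is at least $0.09\gamma$. ∎

*Proof of Theorem 3.6.* Put $k=m/4$, $h=R/\sqrt m$ and $s_0=H^{-1/\alpha}$, and define

$$\gamma=\frac{k\phi(h)}{2\sqrt m},\qquad p=\frac{128\gamma}R.$$

Since $n$, and hence $m$, is sufficiently large, we have $h\le s_0$. Thus $\gamma=HR^{1+\alpha}m^{-\alpha/2}/(8(1+\alpha))$. We may also assume $\gamma\le1$, $p\le1/2$ and $pR/\sqrt m\le\gamma/64$.

**Step 1: the network.** Use inputs $(t/\Xi,1/2)\in\mathbb R^{m+1}$ with $t\in\mathbb R^m$, and let column $s$ of $W_0$ be $\Xi e_s$. For $W\in\mathcal W$, let $u$ be half the last row of $W$, so $\|u\|\le R/2$. The preactivations equal $t+u$ up to an error of norm at most $R\|t\|/\Xi$.

We will use finitely many vectors $t$, none depending on $\Xi$. Choose $\Xi$ so large that all inputs lie in the unit ball and ignoring this error changes each loss by at most $\gamma/1000$. We ignore it until the end.

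A neuron with $t_s\le-R$ is *off* and outputs zero. A neuron with $t_s\ge s_0+R$ is *on* and outputs $\phi(t_s)+u_s$. Number the neurons so that the first $k$ have positive output weight. Keep two further neurons, one of each sign, always on. By choosing their inputs, we can make them contribute any desired constant minus $o$, where $o$ depends only on $u$ and $|o|\le R/\sqrt m$. All remaining neurons are off. We use their coordinates to give distinct examples distinct clean inputs.

**Step 2: the distribution.** All sums below are over $s\le k$. Write

$$F=\frac1{\sqrt m}\sum_s\phi(u_s),\qquad E=\frac1{\sqrt m}\sum_s(u_s-h)_+.$$

Choose $\xi^*$ uniformly from $\mathcal C_k$. There are three kinds of examples.

1. With probability $(1-p)/2$, the label is $+1$. The only allowed input has $t_s=0$ for $s\le k$, and its output is $F-o-\gamma/2$.
2. With probability $(1-p)/2$, the label is $-1$. The attack may turn on any subset $T\subseteq[k]$, leaving the rest of $[k]$ off. The output is $m^{-1/2}\sum_{s\in T}(u_s-h)-o-\gamma/2$, whose maximum is $E-o-\gamma/2$. The clean input has $T=\emptyset$.
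3. With probability $p$, the label is $-1$, and the example carries a set $V$ as in Lemma A.3 with $q=128$. Its clean input has output $-o$. The attack may keep this input, or turn on any $T\subseteq[k]$ with $\sum_{s\in T}\xi_s\le k/8$ for all $\xi\in V$. The output is then $m^{-1/2}(\sum_{s\in T}u_s-kh/8)-o$.

This threat model does not depend on $\xi^*$. The network with $u=h\xi^*$ on $[k]$, and no other change from $W_0$, lies in $\mathcal W$. Its robust loss is $\ell(\gamma/2)$ on the first two kinds and $\ln2$ on the third.

**Step 3: an arbitrary output.** By convexity of $\ell$, the average robust loss on the first two kinds is at least $\ell((F-E)/2)$. Convexity and the Lipschitz property of $\phi$ give

$$\phi(u_s)\le\frac{\phi(h)}h\min\{(u_s)_+,h\}+(u_s-h)_+.$$

Hence $F-E\le2\gamma$ always. On the third kind, the loss is always at least $\ln2-|o|$.

Let $T=\{s\le k:u_s>0\}$, and list the $\xi\in\mathcal C_k$ with $\sum_{s\in T}\xi_s>k/8$. If the list has $j\ge1$ elements, Cauchy–Schwarz gives

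$$\frac{jk}8<\sqrt k\sqrt{jk+\frac{j^2k}{128}},$$

so $j<128$. The lower bound on $m$ makes $pn$ a sufficiently small multiple of $k$. By Lemma A.3, the list misses $\xi^*$ with probability at least $1/2$. On this event, compare with the network from Step 2.

If $\sum_s(u_s)_+\le kh/4$, then $F-E\le\gamma/2$. Since $|\ell'|\ge1/4$ on $[0,1]$, the excess loss is at least

$$(1-p)\frac\gamma{16}-p|o|\ge\frac\gamma{64}.$$

Otherwise, with probability at least $1/2$ a fresh example of the third kind allows the attack $T$. This attack produces output at least $R/32-|o|$, and hence loss at least $\ln2+R/64-|o|$. The excess loss is at least

$$-\frac\gamma2+\frac{pR}{128}-p|o|\ge\frac\gamma{64}.$$

Restoring the error from Step 1 leaves an excess of at least $\gamma/100$ with probability at least $1/2$. The excess over $L^*$ is always nonnegative, so its expectation is at least $\gamma/200$ for some $\xi^*$. ∎
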